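# A Short Proof of the Existence of Optimal Stationary Policies in Deterministic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deterministic infinite horizon control with nonpositive stage costs, Bertsekas and Shreve proved two existence results. If the optimal cost is attained at every state, then some stationary policy is optimal, provided that there is no discounting or that the optimal cost is everywhere finite. If the state space is countable and there is no discounting, then ε-optimal stationary policies exist. We obtain both results, in full generality, from one short self-contained argument. An example shows that countability cannot be dropped from the second.

## 1. PROBLEM FORMULATION AND MAIN RESULTS

When stage costs are nonpositive, a controller that always takes the first step of some optimal plan may still do badly, because it can keep changing plans and never complete one. This is the main obstacle to finding a good stationary policy. Bertsekas and Shreve [1] overcame it for deterministic systems by combining several constructions with a theorem of Ornstein [6]. Our aim is to reach their conclusions by a single elementary argument.

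The data are nonempty sets $S$ of states and $C$ of controls, nonempty constraint sets $U(x)\subset C$, a map $f:S\times C\to S$, a stage cost $g:S\times C\to[-\infty,0]$, and a discount factor $\alpha\in(0,1]$. A *path* from $x_0$ is a sequence $(x_0,u_0,x_1,u_1,\dots)$ with

$$u_k\in U(x_k),\qquad x_{k+1}=f(x_k,u_k),\qquad k=0,1,\dots.$$

Write $M$ for the set of maps $\mu:S\to C$ with $\mu(x)\in U(x)$ everywhere. A *policy* is a sequence $\pi=(\mu_0,\mu_1,\dots)$ in $M$. It generates a path from each $x_0$ by the rule $u_k=\mu_k(x_k)$, and we put

$$J_\pi(x_0)=\sum_{k=0}^\infty\alpha^k g(x_k,u_k),\qquad J^*(x_0)=\inf_\pi J_\pi(x_0).$$

The policy $(\mu,\mu,\dots)$ is *stationary*, and its cost is written $J_\mu$. A policy $\pi$ is *optimal at* $x$ if $J_\pi(x)=J^*(x)$, and *optimal* if this holds at all states. It is *ε-optimal* if $J_\pi(x)\le J^*(x)+\varepsilon$ wherever $J^*(x)>-\infty$, and $J_\pi(x)\le-1/\varepsilon$ at all other states.

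The results to be proved are the two propositions of [1].

**PROPOSITION 1.** *Suppose that every state has a policy optimal at that state. Then some stationary policy is optimal in each of the following cases:*

(a) $\alpha=1$;

(b) $\alpha<1$ *and* $J^*(x)>-\infty$ *for all* $x\in S$.

**PROPOSITION 2.** *Let $\alpha=1$, let $S$ be countable, and let $\varepsilon>0$. Then some stationary policy is ε-optimal.*

From now on we change signs and speak of rewards:

$$r=-g,\qquad V=-J^*,\qquad V_\mu=-J_\mu .$$

These functions take values in $[0,\infty]$. Every path is generated by some policy, so $V(x)$ is the supremum of the total rewards of the paths from $x$.

Examples in [1] show that finiteness is needed in Proposition 1(b) and that $\alpha=1$ is needed in Proposition 2. The need for countability is left open there. The following deterministic variant of Ornstein's transfinite construction ([6], Theorem A) shows that it is needed even for bounded $V$. We claim no priority for this fact, and Section 2 does not use it.

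*Counterexample.* Let $\alpha=1$ and $U(x)=C=\{1,2,\dots\}$. Build $S$ in layers indexed by the countable ordinals. Layer $0$ is one absorbing state with zero reward. Each later layer contains a new state $x$ for every sequence $(a_i,y_i)_{i\ge1}$ in which the $y_i$ belong to earlier layers and $0\le a_i\le 1-V(y_i)$. For this state put

$$f(x,i)=y_i,\qquad r(x,i)=a_i,\qquad\text{so that}\qquad V(x)=\sup_i\,[a_i+V(y_i)]\le 1 .$$

Any countable set of states lies below some layer, so every such sequence with $y_i\in S$ is represented by a state. In particular $V$ takes all values in $[0,1]$.

Fix $\mu\in M$ and let $\varphi(c)=\inf\{V_\mu(x)\mid V(x)=c\}$ for $c\in[0,1]$. This function has two properties.

(i) *If $b\le c$, then $\varphi(c)\le\varphi(b)+c-b$.* To see this, use the constant sequences $(c-b,y)$ with $V(y)=b$.

(ii) *If $c>0$, then $\varphi(b)\ge\varphi(c)$ for some $b<c$.* Otherwise there are states $y_i$ with $V(y_i)\uparrow c$ and $V_\mu(y_i)<\varphi(c)$. A state $x$ representing $(0,y_i)_{i\ge1}$ then has $V(x)=c$ and $V_\mu(x)<\varphi(c)$, which is impossible.

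By (i), the set $\{c\mid\varphi(c)\ge\varphi(1)\}$ contains its infimum, and by (ii) that infimum is $0$. Hence $\varphi(1)\le\varphi(0)=0$. Thus no stationary policy is ε-optimal for any $\varepsilon<1$.

The original proof of Proposition 1 analyzes level sets of $J^*$, separately for $\alpha=1$ and $\alpha<1$, and adds an argument based on Zorn's lemma for infinite values. The original proof of Proposition 2 takes the bounded case from Ornstein's stochastic theorem ([6], Theorem C). It then uses one decomposition of $S$ for unbounded values and another for infinite values. Neither Ornstein's theorem nor the later theory surveyed by Feinberg [3] covers infinite $V$.

The proof below needs no level sets and no result from stochastic control, and it treats the two propositions together. For each state we find a path all of whose tails are good. We make that path stationary. Finally, we order the resulting policies and use at each state the first one that applies. The last step well-orders $S$, even in the finite-valued case, where [1] does without Zorn's lemma.

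The ingredients have precedents. Restarting after one unit of reward comes from Lemma 5 of [1], and the alternative of repeating a profitable loop or erasing worthless ones comes from its Lemma 2. Assigning summable errors to the states of a countable space goes back to Ornstein [6]. The rule of least index is standard for games on graphs; see Chatterjee and Fijalkow ([2], Lemma 1). González García and Vigeral ([4], Section 3.3) apply it to optimal trajectories in an oriented percolation model. Ohnishi ([5], Theorem 5.2) proves a relative of Proposition 1 under assumptions that exclude infinite values and cycles through distinct states. What we add is the observation that the single tail condition (3) below can always be met, survives the removal of loops, and passes through the least index rule with additive error. This is what lets one argument cover exact and approximate optimality, and finite and infinite values.

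## 2. PROOFS OF PROPOSITIONS 1 AND 2

Call a state $x$ *finite* if $V(x)<\infty$ and *infinite* otherwise. Along a path write

$$r_k=r(x_k,u_k),\qquad R_k=\sum_{j\ge k}\alpha^{j-k}r_j .$$

The first $k$ steps can be continued by any path from $x_k$, so

$$V(x_0)\ge\sum_{j<k}\alpha^jr_j+\alpha^kV(x_k).$$

Hence *only finite states can be reached from a finite state*. If $x_0$ is finite, subtracting $R_0$ gives

$$\alpha^k\,[V(x_k)-R_k]\le V(x_0)-R_0 .\tag{1}$$

Assume the hypotheses of either proposition, and choose constants as follows.

- For Proposition 1, let $K=\infty$ and $\delta_s=0$ for all $s\in S$.
- For Proposition 2, let $K=\varepsilon+1/\varepsilon$ and choose $\delta_s>0$ with $\sum_{s\in S}\delta_s\le\varepsilon$.

Put $W(x)=V(x)$ at finite states and $W(x)=K$ at infinite states. In both cases it suffices to find $\mu\in M$ with

$$V_\mu(x)+\sum_{s\in S}\delta_s\ge W(x)\qquad\text{for all }x\in S.\tag{2}$$

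**LEMMA 1.** *From each $s\in S$ there is a path such that*

$$R_k+\delta_s\ge W(x_k)\qquad\text{for all }k.\tag{3}$$

*Proof.* From any finite state $y$ there is a path with reward at least $V(y)-\delta_s$. This holds by hypothesis if $\delta_s=0$, and by the definition of $V$ otherwise. Since $\alpha=1$ or $\delta_s=0$, (1) shows that every such path satisfies (3). This settles the case of finite $s$.

Let $s$ be infinite, so that $\alpha=1$. From each infinite state $x$ choose a path $p_x$ with reward at least $K+1$ (an optimal path if $K=\infty$). We may assume that $p_x$ satisfies the inequality in (3) at all its finite states. Indeed, if the tail from its first finite state $y$ earns less than $V(y)-\delta_s$, replace that tail by one earning at least this much.

Start along $p_s$. Whenever the current path has earned at least $1$ since it was adopted and stands at an infinite state $x$, switch to $p_x$. We check (3) for the resulting path.

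If there are infinitely many switches, then every $R_k$ is infinite. Otherwise a last path $p_x$ is followed forever. All finite states occur on this last path, so (3) holds at them. Every visit to an infinite state occurs before this last path has earned $1$, so at least $K$ remains to be earned. Q.E.D.

Call $A\subset S$ *closed under* $\nu\in M$ if $f(x,\nu(x))\in A$ for all $x\in A$.

**LEMMA 2.** *For each $s\in S$ there are $\nu\in M$ and a set $A\ni s$, closed under $\nu$, such that $V_\nu+\delta_s\ge W$ on $A$.*

*Proof.* Take the path of Lemma 1. We define $\nu$ on $A$ only, since its values elsewhere are irrelevant. Say that step $k$ lies *in a loop* if $x_i=x_j$ for some $i\le k<j$.

*Case 1* ($\alpha<1$). Here (3) says that $R_k=V(x_k)<\infty$ for all $k$. If no state repeats, take $A=\{x_0,x_1,\dots\}$ and $\nu(x_k)=u_k$. Otherwise let $n$ be the first time a state repeats, and take $A=\{x_0,\dots,x_{n-1}\}$ and $\nu(x_k)=u_k$ for $k<n$. Then $A$ is closed, and

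$$V(x)=r(x,\nu(x))+\alpha V(f(x,\nu(x))),\qquad x\in A.$$

As $V$ is bounded on $A$, iterating this identity gives $V=V_\nu$ on $A$.

*Case 2* ($\alpha=1$, and $r_k>0$ for some step $k$ in a loop). Let $A$ be the set of states from which $x_k$ can be reached. It contains $s$, $x_k$ and $x_{k+1}$. Put $\nu(x_k)=u_k$. At every other state of $A$, let $\nu$ be the first control of a route to $x_k$ with the fewest steps. Then $A$ is closed, and from each of its states $\nu$ collects $r_k$ infinitely often. So $V_\nu=\infty$ on $A$.

*Case 3* ($\alpha=1$, and all steps in loops earn zero). Let $A=\{x_0,x_1,\dots\}$. Let $\nu(x)$ be the control used at the last visit to $x$, or at the first visit if there is no last one. Then $A$ is closed. By (3) it suffices to show that $V_\nu(x_k)\ge R_k$, that is,

$$V_\nu(x_k)\ge\sum_{k\le j<n}r_j\qquad\text{for all }k,n.$$

Fix $n$. The claim is trivial for $k\ge n$, and we use downward induction on $k$. If $x_k$ is visited infinitely often, all steps from $k$ on lie in loops and the sum is zero. Otherwise let $t\ge k$ be the time of the last visit to $x_k$. Steps $k,\dots,t-1$ earn zero, so

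$$V_\nu(x_k)=r_t+V_\nu(x_{t+1})\ge r_t+\sum_{t<j<n}r_j\ge\sum_{k\le j<n}r_j .$$

Q.E.D.

*Proof of Propositions 1 and 2.* For each $s$ choose a pair $(\nu_s,A_s)$ as in Lemma 2. Well-order $S$. Let the *index* $i(x)$ be the least $s$ with $x\in A_s$, which exists because $x\in A_x$. Define

$$\mu(x)=\nu_{i(x)}(x),\qquad \Delta_s=\sum_{t\le s}\delta_t .$$

We prove by induction on the index that

$$V_\mu(x)+\Delta_{i(x)}\ge W(x).\tag{4}$$

Let $i(x)=s$, and follow $\mu$ from $x$. As long as the index equals $s$, we are following $\nu_s$. If the index never changes, then $V_\mu(x)=V_{\nu_s}(x)$ and Lemma 2 gives (4).

Otherwise let $y$ be the first state with a different index, reached after $n$ steps with accumulated discounted reward $a$. Since $A_s$ is closed under $\nu_s$, we have $y\in A_s$ and therefore $i(y)<s$. Thus $\Delta_s\ge\Delta_{i(y)}+\delta_s$, and the induction hypothesis gives

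$$V_\mu(x)+\Delta_s=a+\alpha^nV_\mu(y)+\Delta_s\ge a+\alpha^nW(y)+\delta_s .$$

If $y$ is finite, then $W(y)=V(y)\ge V_{\nu_s}(y)$, so the right side is at least $V_{\nu_s}(x)+\delta_s\ge W(x)$. If $y$ is infinite, then $x$ is infinite and $\alpha=1$, so the right side is at least $K=W(x)$. This proves (4), and hence (2). Q.E.D.
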